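\documentclass{article}
\usepackage[margin=22mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\rd}{\mathrm{d}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vW}{\mathbf{W}}
\newcommand{\vX}{\mathbf{X}}
\newcommand{\vY}{\mathbf{Y}}
\newcommand{\vZ}{\mathbf{Z}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\FI}{\mathrm{FI}}
\newcommand{\Ent}{\mathrm{Ent}}

\title{Propagation of Chaos for Mean-Field Langevin Dynamics:\\ A Short Proof from a Pointwise Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
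Mean-field Langevin dynamics (MFLD) describes noisy gradient descent on wide two-layer neural networks, and propagation of chaos (PoC) measures what is lost by using only $N$ particles. \citet{nitanda2025} proved that the objective gap decays exponentially down to a level $B/N$ that does not involve the log-Sobolev constant. We give a short, self-contained proof of their theorem, in continuous and discrete time, with the same hypotheses and constants. The interaction is handled by one deterministic inequality: at every configuration, the product of the one-particle conditional Gibbs densities is at most an explicit multiple of the Gibbs weight. The dynamics is handled by the ordinary chain rule along one step of the algorithm. No Fokker--Planck equation is used, and a single estimate gives both parts of the theorem.
\end{abstract}

\section{Introduction}
A two-layer network in the \emph{mean-field regime} outputs the average $\frac1N\sum_{i=1}^N h(x^i,\cdot)$ of its neurons. For a convex loss, its risk is therefore a convex functional of the empirical distribution of the parameters $x^i$. As $N\to\infty$, gradient descent with Gaussian noise becomes the \emph{mean-field Langevin dynamics} (MFLD), which minimizes an entropy-regularized risk $\cL$ \citep{mei2018,hu2019}. Under a \emph{log-Sobolev inequality} (LSI), it does so exponentially fast \citep{nitanda2022,chizat2022}.

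The theory of \emph{propagation of chaos} (PoC) carries this guarantee over to finite $N$. \citet{chen2022} obtained a bound that is uniform in time, and \citet{suzuki2023} extended it to discrete time. Their particle error is $O(\frac{\lambda}{\alpha N})$, where the LSI constant $\alpha$ may be exponentially small in the inverse of the regularization strength $\lambda$. \citet{nitanda2024} showed that the error at equilibrium is $O(\frac1N)$ with no dependence on $\alpha$, and \citet{chewi2024} and \citet{wang2024} proved LSIs for the particle system that are uniform in $N$. Finally, \citet[Theorem 1]{nitanda2025} obtained the $\alpha$-free particle error together with a convergence rate given by a one-particle LSI constant.

The purpose of this paper is to give a simpler proof of this last theorem.

\subsection{Contributions}
The proof of \citet{nitanda2025}, which is the simplest one we know, has three stages. The first derives a defective LSI from a \emph{defective entropy sandwich}. There, a linearization of the objective is averaged over the law of the particles and bounded through a variational problem for conditional normalizing constants. A sum of conditional divergences is then split into three terms, Han's inequality is applied, and the normalizing constants and energies of order $N$ are cancelled. The second stage treats continuous time through the Fokker--Planck equation. The third treats discrete time through another dissipation estimate, imported from the proof of Theorem 2 in \citet{nitanda2024}.

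We observe that the role of the interaction can be settled before any law of the particles is introduced. Let $U$ be the $N$-particle energy, $\nu_i$ the one-particle conditional densities of $e^{-U/\lambda}$, and $\mu_*$ the minimizer of $\cL$. Then, at every configuration $\vx$,
\begin{equation}\label{eq:pointwise}
 U(\vx)+\lambda\sum_{i=1}^N\log\nu_i(x^i|\vx^{-i})\le N\cL(\mu_*)+B .
\end{equation}
The rest of the proof uses no convexity of the risk.
\begin{itemize}
\item We prove \eqref{eq:pointwise} in two displays (Lemma \ref{lem:pointwise}). The defective LSI then follows by the argument that tensorizes the LSI for independent particles (Lemma \ref{lem:lsi}). No normalizing constant has to be tracked, and there are no energies of order $N$ to cancel.
\item We differentiate the objective along one step of the algorithm using $\KL\ge0$ and the chain rule (Lemma \ref{lem:derivative}). This needs no partial differential equation, stochastic calculus or integration by parts.
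\item We obtain both parts of the theorem from one estimate (Theorem \ref{thm:main}). No estimate is imported from earlier work on MFLD, and all regularity checks are included.
\end{itemize}
Conditioning on all particles but one comes from \citet{chen2022} and \citet{nitanda2025}, and interpolating one step comes from \citet{vempala2019}. Appendix \ref{app:background} gives the origin of each idea.

\subsection{Notations}
A configuration is written $\vx=(x^1,\ldots,x^N)\in\bR^{dN}$, and $\rho_\vx=\frac1N\sum_i\delta_{x^i}$ is its empirical distribution. Deleting the $i$-th entry gives $\vx^{-i}$, and replacing it by $y$ gives $y\cup\vx^{-i}$. The norm $\|\cdot\|$ is Euclidean, $\langle f,m\rangle=\int f\,\rd m$, and $\cP_2$ is the space of distributions with finite second moment, with Wasserstein distance $W_2$. We identify a distribution with its density and put
\[
 \Ent(\mu)=\int\mu\log\mu,\qquad
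 \KL(\mu\|\nu)=\int\mu\log\frac\mu\nu,\qquad
 \FI(\mu\|\nu)=\int\mu\,\Big\|\nabla\log\frac\mu\nu\Big\|^2 .
\]
On $\cP_2$, $\Ent$ takes values in $(-\infty,\infty]$, and it is $+\infty$ when there is no density.

\section{Preliminaries}
This section fixes the objective and the dynamics. The setting and Assumptions \ref{as:convex}--\ref{as:bregman} are those of \citet[Theorem 1]{nitanda2025}, up to numbering.

\subsection{Problem setting}
Let $\lambda,\lambda'>0$ and $F_0:\cP_2(\bR^d)\to\bR$. The objective is
\[
 \cL(\mu)=F(\mu)+\lambda\Ent(\mu),\qquad F(\mu)=F_0(\mu)+\lambda'\,\bE_{X\sim\mu}\|X\|^2 ,
\]
and it is assumed to have a minimizer $\mu_*\in\cP_2(\bR^d)$. A \emph{first variation} of $F_0$ at $\mu$ is a function $\frac{\delta F_0(\mu)}{\delta\mu}$ on $\bR^d$ whose integral against $\mu'-\mu$ is the derivative of $F_0(\mu+\epsilon(\mu'-\mu))$ at $\epsilon=0$, for every $\mu'\in\cP_2(\bR^d)$.

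\begin{assumption}[Linear convexity]\label{as:convex}
$F_0$ has a first variation everywhere, and for all $\mu,\mu'\in\cP_2(\bR^d)$,
\[
 B_{F_0}(\mu',\mu):=F_0(\mu')-F_0(\mu)-\Big\langle\frac{\delta F_0(\mu)}{\delta\mu},\mu'-\mu\Big\rangle\ge0 .
\]
\end{assumption}

\begin{assumption}[Regularity]\label{as:regular}
For some $C_1,C_2>0$, all $\mu,\mu'\in\cP_2(\bR^d)$ and all $x,x'\in\bR^d$,
\[
 \Big\|\nabla\frac{\delta F_0(\mu)}{\delta\mu}(x)\Big\|\le C_1,\qquad
 \Big\|\nabla\frac{\delta F_0(\mu)}{\delta\mu}(x)-\nabla\frac{\delta F_0(\mu')}{\delta\mu}(x')\Big\|
 \le C_2\big(W_2(\mu,\mu')+\|x-x'\|\big).
\]
\end{assumption}
Since $F-F_0$ is linear in $\mu$, the functional $F$ has the same Bregman divergence $B_{F_0}$.

\subsection{Mean-field Langevin dynamics with finitely many particles}\label{sec:dynamics}
The $N$-particle energy is $U(\vx)=NF(\rho_\vx)$. Put $g(\vx)=\big(\nabla\frac{\delta F_0(\rho_\vx)}{\delta\mu}(x^i)\big)_{i=1}^N$ and $K=2(C_2+\lambda')$. The following standard facts are checked in Appendix \ref{app:gradient}:
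\begin{equation}\label{eq:gradient}
 \nabla U(\vx)=g(\vx)+2\lambda'\vx,\qquad \|g(\vx)\|^2\le NC_1^2,\qquad \nabla U\text{ is $K$-Lipschitz}.
\end{equation}
The finite-particle MFLD, in continuous and in discrete time, is thus
\begin{align}
 \rd\vX_t&=-\nabla U(\vX_t)\,\rd t+\sqrt{2\lambda}\,\rd\vW_t,\label{eq:continuous}\\
 \vX_{k+1}&=\vX_k-\eta\nabla U(\vX_k)+\sqrt{2\lambda\eta}\,\xi_k.\label{eq:discrete}
\end{align}
Here $\vW$ is a standard Brownian motion and the $\xi_k$ are i.i.d.\ standard Gaussian vectors in $\bR^{dN}$, independent of $\vX_0\sim\mu_0^{(N)}\in\cP_2(\bR^{dN})$. The laws $\mu_t^{(N)}$ of $\vX_t$ and $\mu_k^{(N)}$ of $\vX_k$ stay in $\cP_2$ because the drift is Lipschitz.

By \eqref{eq:gradient}, $U$ is $\lambda'\|\vx\|^2$ plus a Lipschitz function. Hence the Gibbs distribution $\mu_*^{(N)}\propto e^{-U/\lambda}$ exists, and the $N$-particle objective is
\begin{equation}\label{eq:objective}
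 \cL^{(N)}(p):=\langle U,p\rangle+\lambda\Ent(p)=\lambda\KL(p\|\mu_*^{(N)})+\mathrm{const},\qquad p\in\cP_2(\bR^{dN}).
\end{equation}
Following \citet{chen2022} and \citet{suzuki2023}, PoC is measured by the gap $\frac1N\cL^{(N)}-\cL(\mu_*)$ along the dynamics. Its initial value is denoted by $\Delta_0^{(N)}=\frac1N\cL^{(N)}(\mu_0^{(N)})-\cL(\mu_*)$.

\section{Main Result I: A Pointwise Inequality behind the Defective LSI}
The two remaining hypotheses describe what happens when one particle moves and the others are held fixed.

\begin{definition}
The \emph{conditional Gibbs distribution} $\nu_i(\cdot|\vx^{-i})$ is the probability density on $\bR^d$ proportional to $y\mapsto\exp(-U(y\cup\vx^{-i})/\lambda)$.
\end{definition}

\begin{assumption}[Uniform directional LSI]\label{as:lsi}
For some $\alpha>0$, every $\nu=\nu_i(\cdot|\vx^{-i})$ satisfies $\KL(\mu\|\nu)\le\frac1{2\alpha}\FI(\mu\|\nu)$ for all $\mu\in\cP_2(\bR^d)$ with $\mu\ll\nu$.
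\end{assumption}

\begin{assumption}[Weak nonlinearity]\label{as:bregman}
For some $B>0$, the bound $B_{F_0}(\rho_{y\cup\vx^{-i}},\rho_\vx)\le B/N^2$ holds for all $\vx$, $y$ and $i$.
\end{assumption}

\begin{lemma}[Pointwise inequality]\label{lem:pointwise}
Under Assumptions \ref{as:convex}, \ref{as:regular} and \ref{as:bregman}, inequality \eqref{eq:pointwise} holds for every $\vx\in\bR^{dN}$.
\end{lemma}
\begin{proof}
Fix $\vx$, and write $v=\frac{\delta F(\rho_\vx)}{\delta\mu}$ and $\nu_i=\nu_i(\cdot|\vx^{-i})$. Since $\rho_{y\cup\vx^{-i}}-\rho_\vx=\frac1N(\delta_y-\delta_{x^i})$, Assumption \ref{as:bregman} gives, for every $y$,
\[
 \lambda\log\nu_i(x^i)-\lambda\log\nu_i(y)=U(y\cup\vx^{-i})-U(\vx)\le v(y)-v(x^i)+\frac BN .
\]
All terms grow at most quadratically in $y$, so we may integrate against $\mu_*(\rd y)$. We have $\langle\log\nu_i,\mu_*\rangle\le\Ent(\mu_*)$ because $\KL(\mu_*\|\nu_i)\ge0$. Summing over $i$ gives
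\[
 \lambda\sum_{i=1}^N\log\nu_i(x^i)\le N\lambda\Ent(\mu_*)+N\langle v,\mu_*-\rho_\vx\rangle+B .
\]
By convexity, $N\langle v,\mu_*-\rho_\vx\rangle\le NF(\mu_*)-U(\vx)$, which proves the claim.
\end{proof}

When $F_0$ is linear, every $\nu_i$ equals $\mu_*$ and \eqref{eq:pointwise} is an equality with $B=0$. It then says that the Gibbs distribution is a product. The usual proof that the LSI tensorizes needs only one direction of this equality, so it still applies when the particles interact.

\begin{lemma}[Defective LSI]\label{lem:lsi}
Under Assumptions \ref{as:convex}--\ref{as:bregman}, every positive $C^1$ density $p\in\cP_2(\bR^{dN})$ satisfies
\[
 \cL^{(N)}(p)-N\cL(\mu_*)-B\le\frac{\lambda}{2\alpha}\FI(p\|\mu_*^{(N)}).
\]
\end{lemma}
\begin{proof}
Consider the conditional densities $p_i=p(x^i|\vx^{-i})$ and $q_i=p(x^i|x^1,\ldots,x^{i-1})$, and write $\nu_i=\nu_i(x^i|\vx^{-i})$. Since $p=\prod_iq_i$, Lemma \ref{lem:pointwise} and the bound $\log s\le s-1$ give, almost everywhere,
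\[
 U+\lambda\log p-N\cL(\mu_*)-B
 \le\lambda\sum_{i=1}^N\log\frac{q_i}{\nu_i}
 \le\lambda\sum_{i=1}^N\Big(\log\frac{p_i}{\nu_i}+\frac{q_i}{p_i}-1\Big).
\]
Take expectations of the two ends under $\vX\sim p$. This is allowed because the $i$-th summand on the right is at least $-\nu_i/p_i$, which is integrable. Given $\vX^{-i}$, the ratio $q_i/p_i$ has mean one, so this summand has conditional mean $\KL(p_i\|\nu_i)\le\frac1{2\alpha}\FI(p_i\|\nu_i)$. Finally, $\nabla_{x^i}\log(p_i/\nu_i)=\nabla_{x^i}\log(p/\mu_*^{(N)})$, and therefore $\sum_i\bE\,\FI(p_i\|\nu_i)=\FI(p\|\mu_*^{(N)})$.
\end{proof}

This is the inequality in Lemma 2 of \citet{nitanda2025}, for the class of densities that we need below.

\section{Main Result II: Propagation of Chaos from a Single Estimate}
We now follow the objective along one step of \eqref{eq:discrete}. The resulting estimate serves for both dynamics.

\subsection{The objective along one step}\label{sec:step}
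Fix $k$ with $\cL^{(N)}(\mu_k^{(N)})<\infty$, and join $\vY_0=\vX_k$ to $\vY_\eta=\vX_{k+1}$ by the curve
\[
 \vY_t=\vX_k-t\nabla U(\vX_k)+\sqrt{2\lambda t}\,\xi_k,\qquad
 \dot\vY_t=-\nabla U(\vX_k)+\frac{\lambda\,\xi_k}{\sqrt{2\lambda t}} .
\]
One Gaussian vector is used for all $t$, so the paths are smooth for $t>0$. Let $p_t$ be the law of $\vY_t$ and let $G(t)=\cL^{(N)}(p_t)$. For $t>0$, $p_t$ is a Gaussian convolution, so it has a positive smooth density. Differentiating the convolution gives Tweedie's formula,
\begin{equation}\label{eq:tweedie}
 \bE[\xi_k\,|\,\vY_t]=-\sqrt{2\lambda t}\,\nabla\log p_t(\vY_t).
\end{equation}
With $\phi_t=U+\lambda\log p_t$, we have $G(t)=\bE\,\phi_t(\vY_t)$ and $\bE\|\nabla\phi_t(\vY_t)\|^2=\lambda^2\FI(p_t\|\mu_*^{(N)})$.

\begin{lemma}\label{lem:derivative}
Under Assumptions \ref{as:convex} and \ref{as:regular}, $\limsup_{t\downarrow0}G(t)\le G(0)$, and for $t>0$,
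\[
 G'(t)=-\bE\|\nabla\phi_t(\vY_t)\|^2+\bE\big[\nabla\phi_t(\vY_t)\cdot\big(\nabla U(\vY_t)-\nabla U(\vX_k)\big)\big].
\]
\end{lemma}
\begin{proof}
The point is that $\phi_t$ may be frozen when we differentiate. For $s,t>0$ let $H(s,t)=\bE\,\phi_s(\vY_t)$. By dominated convergence, $H$ has the jointly continuous partial derivative $\partial_2H(s,t)=\bE[\nabla\phi_s(\vY_t)\cdot\dot\vY_t]$. Since $G(t)-H(s,t)=\lambda\KL(p_t\|p_s)\ge0$, with equality at $s=t$,
\[
 H(s,t)-H(s,s)\le G(t)-G(s)\le H(t,t)-H(t,s).
\]
Dividing by $t-s$ and letting $s\to t$ gives $G'(t)=\bE[\nabla\phi_t(\vY_t)\cdot\dot\vY_t]$. By \eqref{eq:tweedie}, we may replace $\dot\vY_t$ in this expectation by
\[
 -\nabla U(\vX_k)-\lambda\nabla\log p_t(\vY_t)=-\nabla\phi_t(\vY_t)+\nabla U(\vY_t)-\nabla U(\vX_k).
\]
The dominating function and the limit at $t=0$ are given in Appendix \ref{app:step}.
\end{proof}

The last term in Lemma \ref{lem:derivative} is controlled by the discretization constant of \citet{nitanda2025},
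\begin{equation}\label{eq:delta}
\begin{split}
 \delta_\eta&=8\eta(C_2^2+\lambda'^2)(\eta C_1^2+\lambda d)+32\eta^2\lambda'^2(C_2^2+\lambda'^2)M,\\
 M&=\frac{\bE\|\vX_0\|^2}{N}+\frac1{\lambda'}\Big(\frac{C_1^2}{4\lambda'}+\lambda d\Big).
\end{split}
\end{equation}

\begin{lemma}\label{lem:error}
Under Assumptions \ref{as:convex} and \ref{as:regular}, if $\eta\lambda'<1/2$ and $0\le t\le\eta$, then $\bE\|\nabla U(\vY_t)-\nabla U(\vX_k)\|^2\le2N\delta_\eta$.
\end{lemma}
This is a short second-moment computation, also given in Appendix \ref{app:step}.

\subsection{Convergence in continuous and discrete time}
\begin{theorem}[PoC for MFLD; Theorem 1 of \citealp{nitanda2025}]\label{thm:main}
Let Assumptions \ref{as:convex}--\ref{as:bregman} hold.
\begin{enumerate}
\item For the continuous-time dynamics \eqref{eq:continuous} and all $t\ge0$,
\[
 \frac1N\cL^{(N)}(\mu_t^{(N)})-\cL(\mu_*)\le\frac BN+e^{-2\alpha\lambda t}\Delta_0^{(N)} .
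\]
\item For the discrete-time dynamics \eqref{eq:discrete} with $\eta\lambda'<1/2$, all $k\ge0$, and $\delta_\eta$ as in \eqref{eq:delta},
\[
 \frac1N\cL^{(N)}(\mu_k^{(N)})-\cL(\mu_*)\le\frac BN+\frac{\delta_\eta}{\alpha\lambda}+e^{-\alpha\lambda\eta k}\Delta_0^{(N)} .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume $\Delta_0^{(N)}<\infty$. Let $\eta\lambda'<1/2$, fix $\theta\in(0,1)$, and put
\[
 A=N\cL(\mu_*)+B+\frac{N\delta_\eta}{4\theta(1-\theta)\alpha\lambda}.
\]
Apply $u\cdot w\le(1-\theta)\|u\|^2+\frac{\|w\|^2}{4(1-\theta)}$ to the last term in Lemma \ref{lem:derivative}. Lemma \ref{lem:error} and then Lemma \ref{lem:lsi} give, for $0<t\le\eta$,
\[
 G'(t)\le-\theta\lambda^2\FI(p_t\|\mu_*^{(N)})+\frac{N\delta_\eta}{2(1-\theta)}\le-2\theta\alpha\lambda\,\big(G(t)-A\big).
\]
So $e^{2\theta\alpha\lambda t}(G(t)-A)$ is nonincreasing on $(0,\eta]$, and the bound at $t\downarrow0$ yields $G(\eta)-A\le e^{-2\theta\alpha\lambda\eta}(G(0)-A)$. In particular the objective stays finite. Iterating over the steps and using $A\ge N\cL(\mu_*)$, we obtain
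\begin{equation}\label{eq:master}
 \frac1N\cL^{(N)}(\mu_k^{(N)})-\cL(\mu_*)\le\frac BN+\frac{\delta_\eta}{4\theta(1-\theta)\alpha\lambda}+e^{-2\theta\alpha\lambda\eta k}\Delta_0^{(N)} .
\end{equation}
Part 2 is the case $\theta=1/2$.

For part 1, fix $t>0$, take $\eta=t/k$, and let $k\to\infty$. Then $\delta_\eta\to0$, and the law of the $k$-th Euler iterate converges weakly to $\mu_t^{(N)}$ because the drift is Lipschitz (Appendix \ref{app:gradient}). Relative entropy is lower semicontinuous under weak convergence \citep[Lemma 1.4.3]{dupuis1997}, and by \eqref{eq:objective} so is $\cL^{(N)}$. Hence \eqref{eq:master} bounds the gap at time $t$ by $\frac BN+e^{-2\theta\alpha\lambda t}\Delta_0^{(N)}$. Now let $\theta\uparrow1$.
\end{proof}

Estimate \eqref{eq:master} also shows that the discrete-time exponent can be taken arbitrarily close to the continuous-time one, at the price of a larger multiple of $\delta_\eta$.

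\paragraph{Remark.}
The known passage from the objective gap to near-independence of the particles \citep{chen2022,nitanda2024} also has a pointwise form. Convexity at $\mu_*$ and the optimality condition $\mu_*\propto\exp(-\frac1\lambda\frac{\delta F(\mu_*)}{\delta\mu})$ \citep{hu2019,chizat2022} give the following companion to \eqref{eq:pointwise}:
\[
 U(\vx)+\lambda\sum_{i=1}^N\log\mu_*(x^i)\ge N\cL(\mu_*).
\]
Integrating against $p$ gives $\lambda\KL(p\|\mu_*^{\otimes N})\le\cL^{(N)}(p)-N\cL(\mu_*)$. Thus both bounds of Theorem \ref{thm:main} also control $\frac\lambda N\KL(\,\cdot\,\|\mu_*^{\otimes N})$.

\section*{Conclusion and Discussion}
We proved the PoC theorem of \citet{nitanda2025} with its original constants. Convexity and the Bregman bound reduce to the deterministic inequality \eqref{eq:pointwise}. Tensorization turns it into a defective LSI, and one derivative along one step of the algorithm gives both convergence bounds.

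The argument takes $\alpha$ as given, so it does not address the slowdown as $\lambda\to0$. It also leaves open which nonconvex energies satisfy \eqref{eq:pointwise} with $B$ independent of $N$. For any such energy that obeys \eqref{eq:gradient} and Assumption \ref{as:lsi}, the rest of the proof applies unchanged.

\appendix
\section{Proofs}
\subsection{Standard facts about the dynamics (Section \ref{sec:dynamics})}\label{app:gradient}
Both facts in this subsection are well known and are proved only for completeness.

\begin{proof}[Proof of \eqref{eq:gradient}]
Let $\vx'=y\cup\vx^{-i}$, and let $v,v'$ be the first variations of $F$ at $\rho_\vx,\rho_{\vx'}$. Convexity gives $v(y)-v(x^i)\le U(\vx')-U(\vx)\le v'(y)-v'(x^i)$. By Assumption \ref{as:regular}, both ends equal $\nabla v(x^i)\cdot(y-x^i)+O(\|y-x^i\|^2)$, which identifies $\nabla_{x^i}U$. The same assumption gives $\|g\|^2\le NC_1^2$ and
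\[
 \|g(\vx)-g(\vy)\|\le C_2\big(\sqrt N\,W_2(\rho_\vx,\rho_\vy)+\|\vx-\vy\|\big)\le2C_2\|\vx-\vy\| .\qedhere
\]
\end{proof}

\begin{proof}[Convergence of the Euler scheme]
Run \eqref{eq:continuous} and \eqref{eq:discrete} from the same point, with $\eta=t/k$ and $\sqrt\eta\,\xi_j=\vW_{(j+1)\eta}-\vW_{j\eta}$. Let $e_j$ be the distance from the $j$-th iterate to the diffusion at time $j\eta$, and let $\omega$ be the modulus of continuity of the diffusion path on $[0,t]$. The noise cancels in the difference, so $e_{j+1}\le(1+\eta K)e_j+\eta K\omega(\eta)$. Hence $e_k\le e^{Kt}\omega(t/k)\to0$ almost surely.
\end{proof}

\subsection{The objective along one step (Section \ref{sec:step})}\label{app:step}
\begin{proof}[Remaining details for Lemma \ref{lem:derivative}]
Let $\vZ_t=\vX_k-t\nabla U(\vX_k)$ and let $\gamma_t$ be the density of $\mathcal N(0,2\lambda tI_{dN})$. Then
\[
 p_t(\vy)=\bE\,\gamma_t(\vy-\vZ_t),\qquad
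 \nabla p_t(\vy)=-\frac1{2\lambda t}\,\bE\big[(\vy-\vZ_t)\,\gamma_t(\vy-\vZ_t)\big].
\]
Their ratio gives \eqref{eq:tweedie}. Both are jointly continuous in $t>0$ and $\vy$ by bounded convergence.

\emph{Domination.} The variable $\gamma_t(\vy-\vZ_t)$ is a decreasing function of $\|\vy-\vZ_t\|$, so the two have nonpositive covariance. Therefore
\[
 \|\nabla\log p_t(\vy)\|\le\frac{\bE\|\vy-\vZ_t\|}{2\lambda t}.
\]
Thus $\nabla\phi_s$ grows at most linearly, locally uniformly in $s>0$. For $s,t$ in a compact subset of $(0,\infty)$, the quantities $|\phi_s(\vY_t)|$, $\|\nabla\phi_s(\vY_t)\|^2$ and $\|\dot\vY_t\|^2$ are then bounded by a constant times $1+\|\vX_k\|^2+\|\xi_k\|^2$, which is integrable.

\emph{The limit at $t=0$.} Dominated convergence gives $\bE\,U(\vY_t)\to\bE\,U(\vX_k)$. For $tK<1$, the Lipschitz map $\mathrm{id}-t\nabla U$ multiplies every distance by at least $1-tK$. It is therefore injective, with Jacobian at least $(1-tK)^{dN}$ in absolute value almost everywhere. Adding independent noise does not increase $\Ent$, by Jensen's inequality. A change of variables now gives
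\[
 \Ent(p_t)\le\Ent(\mathrm{Law}(\vZ_t))\le\Ent(p_0)-dN\log(1-tK),
\]
and so $\limsup_{t\downarrow0}G(t)\le G(0)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:error}]
Put $a=2\eta\lambda'\in(0,1)$ and $m_k=\frac1N\bE\|\vX_k\|^2$. By \eqref{eq:gradient}, $\vX_{k+1}=(1-a)\vX_k-a\,\frac{g(\vX_k)}{2\lambda'}+\sqrt{2\lambda\eta}\,\xi_k$. Convexity of $\|\cdot\|^2$ gives
\[
 m_{k+1}\le(1-a)m_k+a\frac{C_1^2}{4\lambda'^2}+2\lambda\eta d\le(1-a)m_k+aM ,
\]
so $m_k\le M$ for all $k$. Since $\|\nabla U(\vx)\|^2\le2NC_1^2+8\lambda'^2\|\vx\|^2$, for $t\le\eta$ we have
\[
 \bE\|\vY_t-\vX_k\|^2=t^2\,\bE\|\nabla U(\vX_k)\|^2+2\lambda tdN\le2N\big(\eta^2C_1^2+4\eta^2\lambda'^2M+\eta\lambda d\big).
\]
Multiplying by $K^2\le8(C_2^2+\lambda'^2)$ gives the bound $2N\delta_\eta$.
\end{proof}

\section{Additional Background Information}\label{app:background}
\subsection{Origin of the ingredients}
Theorem \ref{thm:main}, its hypotheses and the inequality of Lemma \ref{lem:lsi} are due to \citet{nitanda2025}, who built on \citet{chen2022}. Their entropy sandwich uses convexity, the Bregman bound and a comparison with $\mu_*$, all under an expectation. Lemma \ref{lem:pointwise} uses the same three facts at a fixed configuration. We are not aware of an earlier statement of \eqref{eq:pointwise}.

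The product $\prod_i\nu_i$ is the pseudo-likelihood of \citet{besag1975}, and \citet{koehler2022} relate pseudo-likelihood estimation to approximate tensorization of entropy. The comparison of $q_i$ with $p_i$ in Lemma \ref{lem:lsi} is the classical argument behind the inequality of \citet{han1978} and the tensorization of entropy \citep[Chapter 5]{ledoux2001}.

The laws $p_t$ and the identity in Lemma \ref{lem:derivative} are those of \citet{vempala2019}, who derive it from a conditional Fokker--Planck equation. Freezing the density while differentiating along a reparametrized sample is familiar in variational inference \citep{roeder2017}. Comparing two entropies through $\KL\ge0$ and the linear growth of the score follows \citet[Propositions 1 and 2]{polyanskiy2016}. For \eqref{eq:tweedie}, see \citet{efron2011}. Lemma \ref{lem:error} reproves the discretization bound behind Theorem 2 of \citet{nitanda2024}.

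\subsection{Other log-Sobolev inequalities for particle systems}
Later work has mainly widened the class of interactions, under hypotheses different from those of Theorem \ref{thm:main}. \citet{wang2025} uses the sequential conditional laws $q_i$ to prove defective LSIs for pair interactions without convexity. \citet{monmarche2026} connects $N$-particle LSIs with {\L}ojasiewicz inequalities for the mean-field objective. For Coulomb gases, \citet{rosenzweig2026} and \citet{guillin2026} obtain defective LSIs from one-particle LSIs, tensorization of entropy and a uniform bound on a partition function.

\end{document}
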